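# A Short Proof for Fast Rerouting of Two Acyclic Flow Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of moving unsplittable flows from old to new paths in a capacitated network, in as few asynchronous rounds as possible, without dropping traffic or overloading an edge. A theorem of Amiri, Dudycz, Parham, Schmid and Wiederrecht states that a shortest schedule for *two* flows can be found in linear time, provided that the old and the new path of each flow form an acyclic graph.

We give a short, self-contained proof of this theorem, for arbitrary demands and capacities. The consistent states of such a network turn out to be exactly the predecessor-closed sets of one linear-size digraph on the updates. Feasibility, optimality and the running time then follow from topological sorting. The same view of states gives a brief proof of the known fact that feasibility is NP-hard for three or more acyclic flow pairs.

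## 1 Introduction

In a software-defined network, a controller changes a route by replacing forwarding rules at individual nodes. It cannot predict when each replacement takes effect. It therefore sends a batch of updates, waits until all are acknowledged, and only then sends the next batch. Whichever part of the current batch has been applied, every flow must reach its destination and every edge must have room for the flows on it. The scheduling problem is to achieve this with the fewest batches, or *rounds*.

Amiri et al. [1, 2] studied this problem for flows whose old and new paths form an acyclic graph. Their main theorem [1, Theorem 12] says that two such flows can be scheduled optimally in linear time. This paper gives a simpler proof.

### 1.1 A Simple Example

Take four nodes $s,a,b,t$, unit capacities, and two flows of unit demand. The blue flow $B$ moves from the path $(s,t)$ to $(s,a,t)$. The red flow $R$ moves from $(s,b,t)$ to $(s,t)$. Write $(v,B)$ for the update of the blue rule at $v$, and similarly for red. Three precedences are forced:

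$$(a,B)\;\longrightarrow\;(s,B)\;\longrightarrow\;(s,R)\;\longrightarrow\;(b,R).$$

Node $a$ needs its new rule before blue traffic is sent there. Blue must leave the edge $(s,t)$ before red enters it. Node $b$ must keep its old rule until red traffic stops arriving. So four rounds are needed, and four suffice.

If the capacity of $(s,t)$ is raised to $2$, the middle precedence disappears and two rounds suffice:

$$\{(a,B),(s,R)\},\qquad \{(s,B),(b,R)\}.$$

### 1.2 Our Contributions

We show that, for two acyclic flow pairs, these three kinds of precedence describe consistency completely: a set of completed updates is consistent if and only if it respects them (Lemma 6). The main theorem (Theorem 8) follows by sorting one digraph topologically.

The proof in [1] works with whole schedules and with *blocks*, the pieces between consecutive meeting points of an old and a new path. It orders the updates inside a block, normalizes schedules so that each block occupies at most three consecutive rounds, and bounds the rounds needed by one block. It then excludes dependency cycles, compares the algorithm with an optimal schedule through an earliest counterexample, and treats the first and the last round separately.

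We keep the blocks and the dependencies between them, but we examine a single state and make every update a vertex of the digraph. The normalization, the bound for one block, the comparison of schedules and the boundary cases are then unnecessary. We use no lemma of [1].

Dropping the boundary cases also repairs a small error. Algorithm 2, as printed in [1], switches no block before round 2 if some block without dependencies needs a new rule installed first. In the second version of our example it thus puts $(s,R)$ in round 2 and $(b,R)$ in round 3, although two rounds suffice. The theorem itself is correct, as we prove.

For completeness, we also derive NP-hardness for every fixed number $k\ge3$ of acyclic pairs (Theorem 9). This includes the six-flow hardness theorem of [1]. Hardness for three pairs is due to Ceylan et al. [4].

### 1.3 Paper Organization

Section 2 fixes the model, and Section 3 contains the entire proof of the main theorem. Section 4 treats more flows. Section 5 discusses related work, and Section 6 concludes.

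## 2 A Formal Model

We use the model of [1], with lighter notation.

**Definition 1 (Update Flow Network).** Let $G=(V,E)$ be a directed graph with a source $s$, a terminal $t\neq s$ and capacities $c\colon E\to\mathbb N$. A *flow pair* $P$ consists of a demand $d_P\in\mathbb N$ and two simple directed $s$–$t$ paths, the *old path* $P^o$ and the *new path* $P^u$. It is *acyclic* if $P^o\cup P^u$ contains no directed cycle.

Let $\mathcal P$ be a set of flow pairs. A family of paths, one for each pair, is *valid* if no edge is *overloaded*, that is, used by paths whose total demand exceeds its capacity. We call $(G,\mathcal P)$ an *update flow network* if the family of old paths and the family of new paths are both valid.

The union of different pairs may contain cycles. Paths are given as lists of edges, and adding or comparing demands and capacities takes constant time.

**Definition 2 (Consistent State).** An *update* is an element of $V\times\mathcal P$, and a *state* is a set $U$ of updates. An edge leaving $v$ is *active* for $P$ if it lies on $P^u$ and $(v,P)\in U$, or if it lies on $P^o$ and $(v,P)\notin U$.

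At most one edge leaving each vertex is active for $P$. So there is at most one $s$–$t$ path of such edges, called the *transient path* of $P$. The state $U$ is *consistent* if all pairs have transient paths and these form a valid family.

**Definition 3 (Feasible Update Sequence).** An *update sequence* is an ordered partition $(\mathfrak r_1,\dots,\mathfrak r_\ell)$ of $V\times\mathcal P$ into *rounds*. It is *feasible* if the state $\mathfrak r_1\cup\dots\cup\mathfrak r_{i-1}\cup S$ is consistent for every $i$ and every $S\subseteq\mathfrak r_i$. It is *optimal* if it is feasible and $\ell$ is as small as possible.

Finally, we recall the block decomposition of [3]. Let $P$ be acyclic. The common vertices of $P^o$ and $P^u$ occur in the same order on both paths, since two of them in opposite orders would yield a directed cycle. Let them be $s=z_0,z_1,\dots,z_m=t$.

For $j<m$, we call the update $x=(z_j,P)$ a *fork*. Its *old branch* $O(x)$ and its *new branch* $N(x)$ are the subpaths of $P^o$ and $P^u$ from $z_j$ to $z_{j+1}$. Together they form a *block*. The two branches may be the same single edge.

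An inner vertex $v$ of a branch lies on only one of $P^o$ and $P^u$. We call $(v,P)$ an *inner update* of that branch. A state $U$ *selects* $N(x)$ if $x\in U$, and it selects $O(x)$ otherwise.

## 3 A Fast Scheduling Algorithm

Let $\mathcal P=\{B,R\}$ consist of two acyclic pairs. Call an edge $e$ *tight* if $c(e)<d_B+d_R$.

**Definition 4 (Precedence Graph).** The digraph $H$ has the updates as its vertices. It has an arc $x\to y$ in each of the following cases.

- **(A)** $y$ is a fork and $x$ is an inner update of $N(y)$.
- **(B)** $x$ is a fork and $y$ is an inner update of $O(x)$.
- **(C)** $x$ and $y$ are forks of different pairs, and $O(x)$ and $N(y)$ share a tight edge.

An arc $x\to y$ *enters* a state $U$ if $x\notin U$ and $y\in U$.

**Algorithm 1. Layering the Precedence Graph**

1. Build $H$.
2. While vertices remain:
   - If none has in-degree $0$, return *infeasible*.
   - Otherwise, let the next round consist of all vertices of in-degree $0$, and delete them.
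3. Return the rounds.

Arcs of types (A) and (B) concern a single pair. They are defined, and the first lemma holds, for any number of acyclic pairs.

**Lemma 5.** *All pairs have transient paths in a state $U$ if and only if no arc of type (A) or (B) enters $U$. In that case, the transient path of each pair is the concatenation of its selected branches.*

*Proof.* Follow the active edges of a pair $P$ from $s$. At a common vertex other than $t$, the active edge is the first edge of the selected branch. At an inner vertex $v$ of that branch, the only edge of $P^o\cup P^u$ leaving $v$ is the next edge of the branch. On a new branch it is active exactly when $(v,P)\in U$, and on an old branch exactly when $(v,P)\notin U$.

The walk therefore follows the selected branches. It fails to reach $t$ exactly when a fork in $U$ has an inner update outside $U$ on its new branch, or a fork outside $U$ has an inner update in $U$ on its old branch. These two situations are an arc of type (A) and an arc of type (B) entering $U$. ∎

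**Lemma 6.** *For two acyclic pairs, a state $U$ is consistent if and only if no arc of $H$ enters $U$.*

*Proof.* By Lemma 5, we may assume that no arc of type (A) or (B) enters $U$, so both flows follow their selected branches. Each branch is part of a path in a valid family, so one flow alone overloads no edge. Hence an edge is overloaded exactly when it is tight and lies on a selected branch of each pair.

These two branches cannot both be old or both be new, because the old family and the new family are valid. So they are $O(x)$ with $x\notin U$ and $N(y)$ with $y\in U$. Thus some edge is overloaded if and only if an arc of type (C) enters $U$. ∎

**Corollary 7.** *For two acyclic pairs, an update sequence is feasible if and only if every arc of $H$ leads to a strictly later round.*

*Proof.* If every arc leads to a later round, then no arc enters a state $\mathfrak r_1\cup\dots\cup\mathfrak r_{i-1}\cup S$ with $S\subseteq \mathfrak r_i$, and Lemma 6 applies. Conversely, let the sequence be feasible and let $x\to y$ be an arc with $y\in\mathfrak r_i$. The state $\mathfrak r_1\cup\dots\cup\mathfrak r_{i-1}\cup\{y\}$ is consistent, so it contains $x$ by Lemma 6. Since $x\ne y$, the update $x$ lies in an earlier round. ∎

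**Theorem 8.** *Given an update flow network with two acyclic flow pairs, Algorithm 1 returns an optimal update sequence, or correctly reports that no feasible one exists, in time $O(|V|+|E|)$.*

*Proof.* If the algorithm returns *infeasible*, every remaining vertex has a remaining in-neighbour, so $H$ has a directed cycle. Rounds cannot increase strictly around a cycle, so by Corollary 7 there is no feasible sequence.

Otherwise the algorithm returns $\ell$ rounds. Every update is deleted after its in-neighbours, so the sequence is feasible by Corollary 7. Every update in a round $i>1$ has an in-neighbour in round $i-1$, or it would have been deleted earlier. Hence $H$ contains a directed path on $\ell$ vertices. By Corollary 7, every feasible sequence has at least $\ell$ rounds.

To build $H$, mark the common vertices of each pair. Then walk along each of the four paths, labelling the edges and inner vertices of every branch with its fork. Each inner update gives one arc of type (A) or (B). Each edge has at most one old and one new label per pair, so it gives at most two arcs of type (C); parallel arcs do no harm. Thus $H$ is built in time $O(|V|+|E|)$.

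For the loop, keep an in-degree counter at each vertex. The vertices whose counters reach zero while one round is deleted form the next round. Each vertex and each arc is handled a constant number of times. ∎

## 4 NP-hardness for More Flows

Only Lemma 6 used that there are two flows: an overload is caused by one flow that has moved and one that has not. With three flows, an update may have to wait for *either* of two others, and this suffices to encode satisfiability.

**Theorem 9 (cf. [4], and [1] for $k=6$).** *For every fixed $k\ge3$, it is NP-hard to decide whether an update flow network with $k$ acyclic pairs of unit demand has a feasible update sequence.*

We reduce from 3-SAT through an ordering problem. Its input is a set of *items*, coloured with $1,2,3$ so that every colour occurs, and a set of *constraints*

$$y_1\wedge\dots\wedge y_p\;\Rightarrow\;x_1\vee\dots\vee x_q\qquad(p,q\ge1).$$

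The $p+q$ items of a constraint have pairwise different colours. A set of items *violates* the constraint if it contains every $y_i$ and no $x_j$. An ordering of all items is *good* if no prefix violates a constraint. From this input we build a network with three pairs of unit demand.

1. **Blocks.** Pair $j$ is a series of blocks from $s$ to $t$, one for each item of colour $j$. We identify an item with the fork of its block. Initially every branch has two edges and a private inner vertex, and different pairs share only $s$ and $t$.
2. **Constraint edges.** For each constraint, create an edge $(v,w)$ on two new vertices. Splice it into every $N(y_i)$ and every $O(x_j)$, by replacing the last edge $(a,b)$ of the branch with the path $(a,v,w,b)$.
3. **Capacities.** A constraint edge has capacity $p+q-1$. All other edges have capacity $3$.

A constraint edge is spliced into at most one branch of each pair. So the branches of a pair remain internally disjoint, and the pair is acyclic. The old paths load a constraint edge with $q$ and the new paths with $p$, so both families are valid.

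**Lemma 10.** *This network has a feasible update sequence if and only if the items have a good ordering.*

*Proof.* Suppose that no arc of type (A) or (B) enters a state $U$. By Lemma 5, a constraint edge is overloaded exactly when all $p+q$ branches through it are selected, that is, when the items in $U$ violate the constraint. No other edge can be overloaded.

Given a feasible sequence, list its updates round by round. Every prefix of the list is consistent, so the items appear in a good order.

Given a good ordering, update the items in that order, one per round. Put the inner updates of old branches in an additional last round, and all remaining updates in an additional first round. No arc of type (A) or (B) enters any state that can occur, and the items in each such state form a prefix of the ordering. So the sequence is feasible. ∎

*Proof of Theorem 9.* Take a 3-SAT formula. For each variable $\xi$ and each literal $\lambda\in\{\xi,\bar\xi\}$, create three *copies* $\lambda_1,\lambda_2,\lambda_3$, where $\lambda_j$ has colour $j$. The *main copy* $\lambda^*$ is $\lambda_1$ if $\lambda$ is positive and $\lambda_2$ if it is negative. Add an item $g$ of colour $3$, and an item $h_C$ of colour $2$ for each clause $C$. The constraints are:

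- **(i)** $\lambda_j\Rightarrow\lambda^*$ for every copy $\lambda_j\ne\lambda^*$;
- **(ii)** $\xi^*\wedge\bar\xi^{\,*}\Rightarrow g$ for every variable $\xi$;
- **(iii)** $g\Rightarrow\alpha_1\vee h_C$ and $h_C\Rightarrow\beta_1\vee\gamma_3$ for every clause $C=(\alpha\vee\beta\vee\gamma)$.

The colours within each constraint are different.

Given a satisfying assignment, order the items as follows:

1. the copies of true literals, main copies first;
2. the items $h_C$ for which $\beta$ or $\gamma$ is true;
3. the item $g$;
4. the copies of false literals, main copies first;
5. the remaining items $h_C$.

In every constraint, some item on the right precedes the last item on the left. So the ordering is good.

Conversely, let $W$ be the set of items before $g$ in a good ordering. By (ii), $W$ does not contain the main copies of two opposite literals. So some assignment makes every literal $\lambda$ with $\lambda^*\in W$ true. By (iii) applied to $W\cup\{g\}$, each clause has a literal with a copy in $W$. By (i), the main copy of that literal is also in $W$, so the clause is satisfied.

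The construction takes polynomial time, and Lemma 10 completes the case $k=3$. For larger $k$, add pairs whose old and new paths coincide and use private edges of capacity $1$. ∎

## 5 Related Work

Foerster, Schmid and Vissicchio [5] survey consistent network updates. The feasibility problem considered here, and the block decomposition, come from Amiri, Dudycz, Schmid and Wiederrecht [3]. They show that feasibility is NP-hard for two flows if pairs may contain cycles. They also decide it in linear time for a fixed number of flows when the whole network is acyclic.

The closest work is [1], with its conference version [2]; our statement numbers and comments refer to [1]. Each type of arc in $H$ has a counterpart there. Types (A) and (B) are the necessary conditions of [1, Lemma 8] and [3, Lemma 4.1]. Type (C) is the block dependency of [1], reversed. The simulations in [1] also count rounds by weighted paths in the block dependency graph. Our contribution is to put the three types in one graph and to show that they characterize consistency state by state.

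Dependency graphs on individual updates appear in the work of Mahajan and Wattenhofer [6] and of Jin et al. [7]. Mizrahi, Saat and Moses [8] bound update durations by longest paths. The loop in Algorithm 1 is Kahn's topological sorting [9], and its optimality is the argument behind Mirsky's theorem [10].

Ceylan et al. [4] prove NP-hardness for three acyclic pairs, and give an algorithm that is fixed-parameter tractable in the number of flows and the treewidth. We have not compared the reduction in Section 4 with theirs and claim no novelty for it. Its item $g$, which keeps opposite literals apart until all clauses are satisfied, plays the role of the blocking gadgets in [1, 3].

## 6 Conclusion

For two acyclic flow pairs, every inconsistent state is explained by a single update that has overtaken one of its predecessors in $H$. A feasible schedule therefore exists exactly when $H$ is acyclic, and the minimum number of rounds is then the largest number of vertices on a directed path in $H$. The argument does not cover shortest schedules for more flows, even in the restricted networks for which [3, 4] decide feasibility efficiently.
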